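# Probability estimation without policy restrictions: a dichotomy for linear recourse with independent right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that the optimal value of a linear program with independent, finitely supported right-hand sides exceeds a threshold. The decision may depend arbitrarily on the scenario. First, we classify this problem for every fixed finite set of integer constraint patterns, counting the objective as a constraint and allowing bounds on variables. There is a fully polynomial randomized approximation scheme (FPRAS) if every pattern has at most two variables, and otherwise there is none unless NP = RP. Second, for two-variable patterns with coefficients ±1, the scheme tolerates a fixed number of further variables that enter all constraints with polynomially bounded integer coefficients. Third, we give a quasi-polynomial scheme for every increasing event of independent bits whose cheapest scenario is computed by a given polynomial-size (min,+) dynamic program. Finally, we obtain an FPRAS for the probability that a network with independent link capacities is overloaded after optimal rerouting. It covers networks of bounded genus with one destination, or two if links are undirected, and undirected planar networks with all traffic endpoints on one face.

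**Keywords** Uncertainty quantification · Approximate counting · Two variables per inequality · Correlation inequalities · Network reliability

**Mathematics Subject Classification** 90C15 · 68W20 · 68Q17 · 90B25

## 1 Introduction

Let $d(\mathbb X)$ be the optimal value of a linear program with random data $\mathbb X$. *Probability quantification* (PQ) asks for $\Pr(d(\mathbb X)>\varrho)$. The leading example is the *network reliability problem* (NR), which asks how likely it is that no routing of the traffic fits into the capacity left after random link failures. Such probabilities can be exponentially small, so plain simulation does not give a relative error guarantee in polynomial time. Chandra and Tawarmalani [2] restrict the decision to an affine policy. The policy fails on a union of polynomially many knapsack-type sets, whose probability they estimate by extending [14]. This bounds the PQ probability from above, but does not control the gap. We ask for which linear programs the policy restriction can be removed.

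Approximation schemes are known for several particular events. These include knapsack constraints [7] and disconnection of an undirected graph [13]. Recently, Feng, Fu and Guo [5] gave an FPRAS for two-terminal reliability, and Chen and Liu [3] gave one for vertex-disjoint linkages. The result of [5] is the closest to ours. It is the case of PQ in which each inequality $y_v\le y_u$ is present at random and $y_t-y_s\ge1$ is required. There, a certificate of infeasibility is a path, which a graph search discovers in order. In our setting the constraints have arbitrary right-hand sides, signs and gains, and a certificate may branch or have several components. For events given by circuits, Meel and de Colnet [16] give an FPRAS when the inputs of every conjunction depend on disjoint variables. Dynamic programs such as Bellman–Ford do not have this property.

In Sect. 2, we state the main result, an FPRAS for two variables per constraint, and the resulting dichotomy. In Sect. 3, we give a general estimator, which succeeds whenever the conditional law of the event can be transported to the unconditional law through a short list of sets. As a first use, we turn a dynamic program for the cheapest failure into an approximation scheme for the failure probability. In Sect. 4, we construct the transport for two variables per constraint. The key step combines Helly's theorem with two correlation inequalities to cut a typical Farkas certificate into a bounded number of paths, each of which can be erased gradually. Sect. 5 treats NR. The polynomials involved have high degree, and we make no claim of practical efficiency.

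**Notation:** $[m]=\{1,\dots,m\}$, $e_u$ is a unit vector, and logarithms are binary. We identify $x\in\Omega=\{0,1\}^m$ with a subset of $[m]$. For a measure $\mu$, its restriction to $M$ is $\mu|_M$, and $\mu(\cdot\mid M)=\mu|_M/\mu(M)$, taken to be zero if $\mu(M)=0$. Measures are compared pointwise. *Harris's inequality* [9] states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for increasing events of independent bits.

## 2 A dichotomy for linear recourse

Given rows $a_1,\dots,a_m\in\mathbb Z^{n+k}$, let
$$Y(\mathbb X)=\{y\in\mathbb R^{n+k}: a_i^\intercal y\in I_i(\mathbb X_i)\ \ \forall i\in[m]\},\qquad \mathcal F=\{x:Y(x)=\emptyset\}.$$
The minimum of $c^\intercal y$ exceeds $\varrho$ exactly when appending the row $c^\intercal y\le\varrho$ makes the system infeasible. We therefore count the objective among the rows and study $\Pr(\mathcal F)$. We assume:

**(A1)** The $\mathbb X_i$ are independent, and each takes finitely many listed values with rational probabilities. The sets $I_i(\cdot)$ are nonempty closed intervals with rational or infinite endpoints. For each $i$, they are totally ordered by inclusion.

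This includes inequalities with random right-hand sides, and constraints that are present at random. Endpoints and probabilities are written in binary. We call the first $n$ variables *local* and the last $k$ *global*.

**(A2)** Each row has at most two nonzero local entries, and one of the following holds:

- (a) $k=0$, and all entries are bounded in absolute value by a constant;
- (b) $k$ is a constant, local entries lie in $\{0,\pm1\}$, and global entries are written in unary.

**Theorem 1** *Under (A1) and (A2), $\Pr(\mathcal F)$ has an FPRAS. More generally, let $Q$ be a set of scenarios with a polynomial-time membership test. Then $\Pr(\mathcal F\cap Q)$ can be estimated within $\pm\epsilon\Pr(\mathcal F)$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.* □

The second statement gives an FPRAS for a union $\mathcal F_1\cup\dots\cup\mathcal F_q$ of polynomially many such events driven by the same $\mathbb X$. Indeed, we estimate each $\Pr(\mathcal F_l\setminus\bigcup_{l'<l}\mathcal F_{l'})$ with parameter $\epsilon/q$ and add the results.

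Let $\Gamma$ be a finite set of integer vectors. Let $\mathrm{PQ}(\Gamma)$ be the problem of computing $\Pr(\mathcal F)$ under (A1) when each row either bounds one variable or applies a vector of $\Gamma$ to distinct variables.

**Theorem 2** *If every vector of $\Gamma$ has at most two nonzero entries, then $\mathrm{PQ}(\Gamma)$ has an FPRAS. Otherwise it has no FPRAS unless NP = RP.* □

The bound on the coefficients in (A2)(a) cannot be dropped.

**Proposition 1** *For $k=0$ and rows with at most two nonzero entries written in binary, $\Pr(\mathcal F)$ has no FPRAS under (A1) unless NP = RP.* □

Theorem 1 is proved in Sect. 4.1. The other proofs are in the appendices.

## 3 Probability estimation via milestones

Let $\Theta=\bigotimes_i\text{Bernoulli}(p_i)$ with rational $p_i\in(0,1]$. We work with $R$ independent copies of the scenario, called *layers*. A *state* is a point $z=(z^1,\dots,z^R)$ in the support of $\mu=\Theta^{\otimes R}$. Two states are *adjacent* if they differ in one or two bits, so a state has at most $D=(mR)^2$ neighbors.

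A *flow* is a finite collection of walks with nonnegative weights, where consecutive states of a walk are equal or adjacent. Its *load* at $z$ is the total weight of visits to $z$, counted with multiplicity. We write "$\nu\rightsquigarrow\nu'$ with load $\Lambda$" if some flow has initial measure $\nu$, terminal measure at most $\nu'$, and load at most $\Lambda$.

This relation survives when $\nu$ is decreased, since we may rescale the walks leaving each state. Hence such relations can be scaled, added and concatenated, and their loads add. They can also be multiplied by a measure on further layers that stay idle.

**Definition 1** Let $\mathcal M$ be a list of sets of states, called *milestones*, and let $\Lambda_{\mathcal M}=\sum_{M\in\mathcal M}\mu(\cdot\mid M)$. The list *$(C,\eta)$-drains* a set $T$ if some $\nu\le\mu(\cdot\mid T)$ of mass at least $1-\eta$ satisfies $\nu\rightsquigarrow C\mu$ with load $C\Lambda_{\mathcal M}$.

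Our estimator needs neither the flow nor the probabilities of the milestones. It learns a weight $\omega_M$ for each milestone, in the spirit of [11, 22] and the first version of [5]. Here the weights start too large and only decrease.

We include $T$ and the whole space in $\mathcal M$, and set $K=|\mathcal M|$. Let $W(z)=\sum_{M\ni z}\omega_M$ and $\pi=\mu W$. A *trial* starts at $Z_0\sim\mu$ and repeats the following step from its current state $z$.

1. With probability $1/2$, it proposes each neighbor $z'$ with probability $1/D$, and accepts with probability $\min\{1,\pi(z')/\pi(z)\}$.
2. With the other probability $1/2$, it *exits* with probability $1/W(z)$.
3. If it has not exited, it *aborts* with probability $\gamma$.

If no proposal is accepted, the state stays at $z$. The *score* of a function $\phi$ is $\sum_t\phi(Z_t)/(2W(Z_t))$, summed over the states $Z_t$ at which a step begins. Mean scores are estimated by medians of averages of independent trials.

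**Algorithm 1** Estimate $\mu(Q)$ for $Q\subseteq T$

1. Set $\gamma=\epsilon^2/(784\,C^2K^2D)$. Set every $\omega_M$ to the least power of two that is at least $1/\min_z\mu(z)$.
2. For each $M$, estimate the mean score of $\omega_M\mathbb 1_M$ within $\pm1$. If some estimate is at least 3, halve the corresponding $\omega_M$ and repeat this step.
3. Return an estimate $q$ of the mean score of $\mathbb 1_Q$, using $O((\gamma\epsilon)^{-2}\log(2/\delta))$ trials.

**Theorem 3** *Given $C\ge1$ and membership tests for $Q$ and the milestones, Algorithm 1 runs in time polynomial in the size of $\Theta$, $R$, $K$, $C$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns $q\le\mu(Q)+\epsilon\mu(T)$ and, if $\mathcal M$ $(C,\epsilon/4)$-drains $T$, also $q\ge\mu(Q)-\epsilon\mu(T)$.* □

Our first flow moves disjoint parts of a certificate into separate layers. It is the coordinate-splitting argument of [15, 21], read as a flow. Let $z^{l,i}\in\Omega$ agree with $z^l$ on $[i]$ and with $z^1$ elsewhere.

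**Lemma 1** *Let $\mathcal W$ be a family of $R$-tuples $(P_1,\dots,P_R)$ of pairwise disjoint subsets of $[m]$. For $0\le i\le m$, let*
$$U_i=\{z:\text{some tuple of }\mathcal W\text{ has }P_l\subseteq z^{l,i}\text{ for all }l\}.$$
*Then $\mu|_{U_0}\rightsquigarrow\mu|_{U_m}$ with load $\sum_{i=0}^m\mu|_{U_i}$.* □

Comparing total masses gives the *BK inequality* [21]: the probability that increasing events $A_1,\dots,A_R$ are certified by disjoint subsets of $\mathbb X$ is at most $\prod_l\Pr(A_l)$.

### 3.1 From the cheapest failure to the probability of failure

In this subsection, $\mathcal F\subseteq\Omega$ is any nonempty increasing event. The robust question of whether $\mathcal F$ meets a budgeted set $\{x:c^\intercal x\le b\}$ is answered by
$$\min\{c^\intercal x:x\in\mathcal F\}.\tag{1}$$
A *(min,+) circuit* has inputs $c_1,\dots,c_m,0$ and binary gates $\min$ and $+$. It is the standard model of a pure dynamic program. It is a *formula* if its graph is a tree.

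**Theorem 4** *Suppose we are given a (min,+) circuit of size $s$ that computes (1) for all $c\ge0$. Then $\Pr_\Theta(\mathcal F)$ can be estimated within a factor $1\pm\epsilon$, with probability at least $1-\delta$, in time $(ms)^{O(\log 2m)}$ times a polynomial in the size of $\Theta$, $1/\epsilon$ and $\log(1/\delta)$. If the circuit is a formula, there is an FPRAS.* □

We do not assume that the inputs of a gate depend on disjoint variables. The proof uses the link between (min,+) circuits and derivations without repetition [12]. It also uses depth reduction, as [8] does for context-free languages.

## 4 Covering $\mathcal F$ by products of clean paths

We return to Theorem 1 and assume, without loss of generality:

**(A3)** Each row has exactly two nonzero local entries and a single interval $I_i$. It is imposed if and only if $\mathbb X_i=1$, where $\mathbb X\sim\Theta$ and $p_i\ge1/2$.

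Three steps achieve this.

1. Add local variables $o,o'$ with the deterministic rows $o+o'=0$ and $o-o'=0$. Use them to pad rows with fewer than two local variables.
2. Suppose a row has intervals $I^1\supseteq\dots\supseteq I^q$, indexed by the values of $\mathbb X_i$. Replace it by $q$ independent copies, where copy $j$ has interval $I^j$ and is present with probability $\Pr(\mathbb X_i=j\mid\mathbb X_i\le j)$. The largest index present has the law of $\mathbb X_i$.
3. While some $p_i<1/2$, replace a local variable $y_u$ of row $i$ by a new variable $y_{u'}$ in that row. Add the row $y_{u'}=y_u$ with probability $1/2$, and double $p_i$.

These steps take polynomial time and preserve (A2). The old scenario can be computed from the new one, and the two systems are feasible together. We now regard local variables as nodes and rows as edges.

We write $\xi=(a,b)$ for the inequality $a^\intercal y\le b$. Define
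$$h_a(x)=\sup\{a^\intercal y:y\in Y(x)\},\qquad E(a,b)=\{x:h_a(x)\le b\},\qquad\kappa(\xi)=-\log\Pr(E(\xi)).$$
We call $\kappa(\xi)$ the *cost* of $\xi$. It is invariant under positive scaling, and $\kappa(0)=0$. The events $E(\xi)$ are increasing, so Harris's inequality gives
$$\kappa(\xi+\xi')\le\kappa(\xi)+\kappa(\xi').\tag{2}$$
A *side* of row $i$ is a positive multiple of $(a_i,\sup I_i)$ or $(-a_i,-\inf I_i)$ with a finite right-hand side. By (A3), a side costs at most 1.

**Definition 2** A *path* is a sequence $\xi_1,\dots,\xi_r$ of sides of distinct rows, with nodes $v_0,\dots,v_r$, such that the $t$-th row joins $v_{t-1}$ to $v_t$, and $y_{v_t}$ cancels in $\xi_t+\xi_{t+1}$ for $0<t<r$. We allow $r=0$, and write $\xi_{st}=\xi_{s+1}+\dots+\xi_t$. The *sum* of the path is $\xi_{0r}$, and its cost is $\kappa(\xi_{0r})\le m$. A scenario *contains* the path if it contains its rows.

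The sum of a nonempty path has normal $\alpha e_{v_0}+\beta e_{v_r}+\zeta$. Here $\alpha$ comes from $\xi_1$, $\beta$ comes from $\xi_r$, and $\zeta$ is supported on the global variables. We scale so that $|\alpha|=1$, and call $(v_0,v_r,\alpha,\beta,\zeta)$ the *type* of the path.

Let $\Delta$ be the largest absolute entry of a row. Under (A2)(a), $|\beta|$ is a product of at most $m$ ratios of integers in $[\Delta]$, so there are at most $4n^2(2m+1)^\Delta$ types. Under (A2)(b), $|\beta|=1$ and $\zeta$ is integral, so there are at most $4n^2(2m\Delta+1)^k$. Let $N$ exceed the relevant bound by one.

We can therefore list a set $\mathcal A\ni0$ of at most $N$ vectors, each with at most two local entries, that contains all scaled normals. The scaled right-hand sides lie in a computable finite arithmetic progression $\mathcal B$ of rationals with polynomial bit size.

A *test event* is a set $T=\{x:\text{no }y\in Y(x)\text{ satisfies }\xi_0\}$, where $\xi_0$ is a fixed inequality with at most two local variables. The choice $\xi_0=0$ gives $\mathcal F$. Write $\Pr(T)=2^{-L}$. Harris's inequality gives
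$$\xi_0,\xi^1,\dots,\xi^q\text{ have no common solution}\quad\Longrightarrow\quad\sum_{l=1}^q\kappa(\xi^l)\ge L.\tag{3}$$

Given $\eta\in(0,1)$, set
$$R=18k+27,\qquad\theta=\lceil R\log(2N(m+1))+\log(1/\eta)\rceil,\qquad\theta'=(2k+4)(\theta+1).$$
For fixed $k$, the number $2^{\theta'}$ is polynomial in $N$, $m$ and $1/\eta$. The next definition collects the nodes through which the sum of a path could be derived at nearly the same cost.

**Definition 3** Consider a nonempty path of type $(u,v,\alpha,\beta,\zeta)$, with scaled sum $\xi=(a,b)$. Its *region* is the set of nodes $q$ for which there are inequalities
$$\xi'=(\alpha e_u+\tau e_q+\zeta',\,b'),\qquad\xi''=(-\tau e_q+\beta e_v+\zeta-\zeta',\,b''),$$
with $\tau\in\mathbb R$ and $\zeta'$ global, such that $b'+b''\le b$ and $\kappa(\xi')+\kappa(\xi'')\le\lceil\kappa(\xi)\rceil+\theta$.

For a fixed type and a fixed value of $\lceil\kappa(\xi)\rceil$, the region grows with $b$. So there are at most $N(m+1)(n+1)$ distinct regions. Let $\mathcal S$ consist of $\emptyset$, $[m]$ and, for each region, the set of rows with both ends in it. These sets are used only in the analysis.

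**Definition 4** A path with $r$ rows is *clean* if, for each $t\in[r]$, there are $S_t\in\mathcal S$ and $t'\in\{t,\dots,r\}$ such that $S_t$ contains the first $t$ rows of the path, $S_t$ contains none of its rows after the $t'$-th, and $\kappa(\xi_{tt'})\le\theta'$.

Paths with at most one row are clean. The following lemma is the main structural step.

**Lemma 2** *Let $T$ be a test event with $\Pr(T)>0$. Outside a set of probability at most $\eta\Pr(T)$, every $x\in T$ contains $R$ row-disjoint clean paths whose sums, together with $\xi_0$, have no common solution.* □

For $\lambda\le m$, we call $G_0=\Omega,G_1,\dots,G_\lambda$ *level sets* if $\Pr(G_j)\le2N2^{-j}$ and $G_j$ includes every scenario that contains a path of cost at least $j$. Let $H_j\subseteq G_j$ be the set of scenarios that contain a clean path of cost at least $j$. Define
$$\nu_j=\frac{2^j}{2N}\,\Theta|_{H_j}\ \le\ \Theta(\cdot\mid G_j).$$

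**Lemma 3** *Given level sets and $0\le j\le\lambda$, we have $\nu_j\rightsquigarrow\Theta$ on one layer, with load $C_0\sum_{i=0}^\lambda\Theta(\cdot\mid G_i)$, where $C_0=16N(m+1)^4|\mathcal S|^22^{\theta'}$.* □

For a test event $T$ and $0\le i\le m$, let $M_i$ be the set of states $z$ for which some $a^1,\dots,a^R\in\mathcal A$ make the system
$$\xi_0,\qquad(a^l)^\intercal y\le h_{a^l}(z^{l,i})\quad(l\in[R])\tag{4}$$
infeasible. An inequality with right-hand side $-\infty$ is false, and one with $+\infty$ is void.

**Proposition 2** *Let $G_0,\dots,G_\lambda$ be level sets, and let $T$ be a test event with $\Pr(T)\ge2^{-\lambda-1}$. Then the sets $M_0,\dots,M_m$ and the products $G_{j_1}\times\dots\times G_{j_R}$ form a list that $(C,\eta)$-drains $\{z:z^1\in T\}$, for every $C\ge RC_0(4N(m+1))^R$.* □

### 4.1 Randomized approximation scheme

We now prove Theorem 1. There are polynomially many milestones, and $C$ can be chosen polynomial in the input size and $1/\eta$. Membership in $M_i$ is decided by polynomially many linear programs. It remains to construct level sets with membership tests. As in knapsack counting [7], we index thresholds by their probability.

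First, $E(a,b)$ is a test event for $a\in\mathcal A$ and $b\in\mathcal B$. Finite values of $h_a$ are rationals of polynomial bit size. So we can compute $\tau>0$ of polynomial bit size such that $h_a(x)>b$ implies $h_a(x)\ge b+\tau$, and take $\xi_0=(-a,-b-\tau)$.

Suppose $G_0,\dots,G_{j-1}$ are available, where $j\le m$. Run Algorithm 1 on $Q=T=\{z:z^1\in E(a,b)\}$ with $\epsilon=1/4$, using the milestones of Proposition 2 with $\lambda=j-1$ and $\eta=1/16$. Call $b$ *large* if the output exceeds $\frac54 2^{-j}$, and *small* otherwise. By Theorem 3, a large $b$ has $\Pr(E(a,b))>2^{-j}$. By Theorem 3 and Proposition 2, a small $b$ has $\Pr(E(a,b))\le\frac53 2^{-j}$.

Add a small sentinel below $\mathcal B$, whose event is declared empty, and a large sentinel above it. For each $a\in\mathcal A$, bisection finds a small point $b_a$ whose successor is large. Set
$$G_j=\bigcup_{a\in\mathcal A}E(a,b_a).$$
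Then $\Pr(G_j)\le2N2^{-j}$. If a path has scaled sum $(a,b)$ and cost at least $j$, then $b\le b_a$, so every scenario containing it lies in $G_j$. Thus $G_j$ is a level set, and linear programming tests membership in it.

If $\mathcal F$ is nonempty, it contains the all-ones scenario, so $\Pr(\mathcal F)\ge2^{-m}$. Once $G_0,\dots,G_m$ are known, Proposition 2 with $\eta=\epsilon/4$ and Theorem 3 give the required estimate of $\Pr(\mathcal F\cap Q)$. Algorithm 1 is called polynomially many times, and we divide $\delta$ among the calls. □

## 5 Case study: network reliability problem

Consider a network with a given rational traffic matrix. Its link capacities are independent nonnegative random variables with finitely many listed rational values and probabilities. Link failures, as in [2], are the case of the two values $c_e$ and $0$. On an undirected link, both directions share the capacity. Let $\mathcal F_{\rm NR}$ be the event that no fractional routing carries the traffic. Equivalently, the maximum link utilization exceeds one even after optimal rerouting.

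**Corollary 1** *Fix $g\ge0$. There is an FPRAS for $\Pr(\mathcal F_{\rm NR})$ in each of the following cases:*

1. *The network is directed or undirected, has orientable genus at most $g$, and all traffic has one destination. More generally, it may carry one commodity with arbitrary prescribed supplies and demands.*
2. *The network is undirected, has orientable genus at most $g$, and the traffic has at most two destinations.*
3. *The network is undirected and planar, and all traffic endpoints lie on one face. The traffic matrix is otherwise arbitrary.* □

The number of sources is unrestricted, and capacities and demands are written in binary. Some restriction on the topology is to be expected. On general graphs, approximating the probability that one source is disconnected from one destination is at least as hard as approximately counting independent sets in bipartite graphs [5].

## 6 Conclusions

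For linear recourse with independent right-hand sides and a fixed finite set of constraint patterns, we determined when PQ has an FPRAS, assuming NP ≠ RP. The boundary lies between two and three variables per constraint, and no policy restriction is needed on the tractable side. Unlike the affine-policy bounds of [2], Theorem 1 does not let one random variable enter several rows, and it does not condition on the number of failures. We leave open whether Theorem 4 can be made polynomial for all circuits, and whether Corollary 1 extends to any fixed number of destinations.

## A List of assumptions

1. Theorem 1 assumes independent nested intervals (A1), and two local variables per row with the coefficient bounds in (A2). The normal form (A3) loses no generality.
2. Theorem 2 and Proposition 1 assume (A1).
3. Theorems 3 and 4 and Lemma 1 concern independent bits and do not use (A2) or (A3).

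## B Proofs of Theorem 2 and Proposition 1

The first part of Theorem 2 is Theorem 1 under (A2)(a). For the second, let a vector of $\Gamma$ have nonzero entries $c_1,c_2,c_3$. By fixing auxiliary variables to zero, we can impose
$$c_1u+c_3y_1=0,\qquad c_2v+c_3y_2=0,\qquad c_1u+c_2v+c_3y_3=0.$$
With $u,v$ new, these rows express $y_3=y_1+y_2$.

Given a graph $(V,E)$, slack variables and partial sums now let us impose
$$s_e\ge0,\qquad\sum_{e\in E}s_e=1,\qquad s_e\le t_u\quad(u\in e\in E).$$
Impose each bound $t_u\le0$ independently with probability $1/2$. The system is feasible exactly when some edge has neither of its two bounds imposed. So $2^{|V|}\Pr(\mathcal F)$ counts vertex covers, or equivalently independent sets. This count has no FPRAS unless NP = RP [4]. □

For Proposition 1, we use the NP-complete subset product problem [6]: given positive integers $q_0,\dots,q_r$, is $q_0$ the product of a subfamily of $q_1,\dots,q_r$? Impose $y_r-q_0y_0\ge1$. For $j\in[r]$, impose each of $y_j\le y_{j-1}$ and $y_j\le q_jy_{j-1}$ independently with probability $p=2^{-5r}$.

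If both rows are absent for some $j$, then $y_0=\dots=y_{j-1}=0$ and $y_j=\dots=y_r=1$ is feasible. If exactly one is present for every $j$, these rows project to $y_r\le qy_0$, where $q$ is the chosen product. The system is then infeasible exactly when $q=q_0$.

So a yes-instance has $\Pr(\mathcal F)\ge p^r(1-p)^r\ge p^r/2$. In a no-instance, infeasibility needs at least $r+1$ random rows, so $\Pr(\mathcal F)\le4^rp^{r+1}\le p^r/8$. An FPRAS would give NP ⊆ BPP, and hence NP = RP. □

## C Proof of Theorem 3

Let $P$ be the transition matrix of one step before the abort test. It is reversible with respect to $\pi$, and $P1=1-1/(2W)$. Let $\chi(z)\in[0,1]$ be the probability that a trial started at $z$ ends by exiting. Then
$$\chi=\frac1{2W}+(1-\gamma)P\chi=\sum_{t\ge0}(1-\gamma)^tP^t\frac1{2W}.\tag{C.1}$$
Since $\mu=\pi/W$, reversibility gives $(\mu P^t)(z)=\pi(z)\,(P^tW^{-1})(z)$. So the expected number of visits to $z$ is $2\pi(z)\chi(z)$, and the mean score of $\phi$ is $\mathbb E_\mu[\phi\chi]$.

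*The weights.* We claim that $\omega_M\mu(M)\ge1$ holds throughout for every nonempty $M$. It holds initially. A weight is halved only when $\omega_M\mu(M)\ge\omega_M\mathbb E_\mu[\mathbb 1_M\chi]\ge2$, provided the estimates are accurate. This proves the claim. It follows that $W\ge1$ and $\Lambda_{\mathcal M}\le\pi$, and that there are at most $K\lceil\log(1/\min_z\mu(z))\rceil$ halvings.

The length of a trial has second moment at most $2/\gamma^2$. Each term in the score of $\omega_M\mathbb 1_M$ is at most $1/2$. Each term in the score of $\mathbb 1_Q$ is at most $\mu(T)/2$, because $W\ge\omega_T\ge1/\mu(T)$ on $T$. So polynomially many trials give the accuracy in Step 2, and error at most $\epsilon\mu(T)/2$ in Step 3. We stop the algorithm if a weight drops below 1 or a polynomial time bound is exceeded, and charge these events to $\delta$. Since $\chi\le1$, we get $q\le\mu(Q)+\epsilon\mu(T)$.

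*The lower bound.* When Step 3 is reached, each mean score in Step 2 is at most 4. Hence $\langle1,\chi\rangle_\pi\le4K$. Let $f=1-\chi$. By (C.1), $(I-P)f=\gamma P\chi$, and so
$$\langle f,(I-P)f\rangle_\pi=\gamma\langle Pf,\chi\rangle_\pi\le4K\gamma.$$
Expanding the left side over unordered adjacent pairs gives
$$\frac1{2D}\sum_{\{z,z'\}}\min\{\pi(z),\pi(z')\}\,(f(z)-f(z'))^2+\frac12\mathbb E_\mu[f^2]\le4K\gamma.\tag{C.2}$$

Take $\nu$ and the flow from Definition 1. Let $\varphi(z,z')$ be the total weight of traversals of the pair $\{z,z'\}$. A visit is incident to at most two traversals, so $\varphi(z,z')\le2C\min\{\pi(z),\pi(z')\}$. Also, $\sum\varphi$ is at most the total load, which is at most $CK$. Telescoping along the walks, and applying Cauchy–Schwarz with (C.2), we obtain
$$\sum_z\nu(z)f(z)\le C\,\mathbb E_\mu[f]+\sum_{\{z,z'\}}\varphi(z,z')|f(z)-f(z')|\le C\sqrt{8K\gamma}+4CK\sqrt{D\gamma}\le\frac\epsilon4.$$
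The measure $\nu$ misses at most $\epsilon/4$ of $\mu(\cdot\mid T)$, so $\mathbb E_\mu[f\mid T]\le\epsilon/2$. Therefore $\mathbb E_\mu[\mathbb 1_Q\chi]\ge\mu(Q)-\epsilon\mu(T)/2$, and the result follows. □

## D Proof of Lemma 1

Fix $i\in[m]$ and all bits other than $z^1_i,\dots,z^R_i$. Call a tuple of $\mathcal W$ *live* if its requirements on the fixed bits are met. These requirements are the same for $U_{i-1}$ and $U_i$.

If no tuple is live, or some live tuple does not use $i$, then membership in $U_{i-1}$ and in $U_i$ coincide, and we do nothing. Otherwise, membership in $U_{i-1}$ means $z_i^1=1$. In this case, choose a live tuple and the index $l$ with $i\in P_l$, as a function of the fixed bits. Then exchange $z_i^1$ and $z_i^l$.

This defines a $\mu$-preserving bijection that changes at most two bits and maps $U_{i-1}$ into $U_i$. Applying these bijections for $i=1,\dots,m$ gives the flow. □

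## E Proof of Theorem 4

A *derivation* of a gate is a tree obtained by recursively keeping one input of each min gate and both inputs of each + gate. The circuit computes the minimum, over derivations of its output, of the sum of the leaves. It has two properties.

(i) *The variable set of every derivation of the output belongs to $\mathcal F$.* To see this, put $c=0$ on that set and $c=1$ elsewhere. Then (1) is zero.

(ii) *Every minimal $P\in\mathcal F$ is the variable set of a derivation that repeats no variable.* Put $c=1$ on $P$ and $c=m+1$ elsewhere. An optimal derivation has value $|P|$, so it uses only variables of $P$. By (i) and minimality it uses all of them, and hence each once.

For a general circuit, read $\min,+,0$ as $+,\times,1$. Discard monomials of degree above $m$ by splitting gates into homogeneous parts, which gives size $O(sm^2)$. The depth reduction of [20] uses no subtraction, and converts a circuit of size $s'$ and degree $d$ into a formula of size $(s'd)^{O(\log 2d)}$ for the same polynomial. We record constants only as zero or positive, and delete zero subformulas. The resulting formula retains (i) and (ii). So it suffices to give an FPRAS for formulas with these two properties.

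Let the formula have size $s$. For a gate $u$, let $A_u$ be the event that $x$ contains the variables of a derivation of $u$. It is tested by Boolean evaluation. Define $A_u^\circ\subseteq A_u$ in the same way, using only derivations that repeat no variable. At the output, both events equal $\mathcal F$.

Give each leaf one layer. Give a min gate the maximum, and a + gate the sum, of the numbers of layers of its inputs. Thus $R\le s$. On the layers of $u$, let
$$\nu_u=\mu|_{\{z^1\in A_u^\circ\}}/\Pr(A_u),$$
which has mass at most 1. We show by induction that $\nu_u\rightsquigarrow\mu$ with load $\Lambda_{\mathcal M_u}$ for an explicit list $\mathcal M_u$.

*Leaves.* For variable $i$, resample $z_i^1$, with milestones $\{z_i^1=1\}$ and the whole space. For a constant, stay put, with the whole space as milestone.

*Min gates.* Let the inputs be $v,w$, padded with idle layers. Then $\nu_u\le\nu_v+\nu_w$, so $\nu_u$ flows to a measure that is at most $2\mu$ and has mass at most 1. Now resample all bits one at a time. Each intermediate measure is at most $2\mu$, and the last is at most $\mu$. We use $\mathcal M_v$, $\mathcal M_w$ and $2(ms+1)$ copies of the whole space.

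*Plus gates.* Here $A_u=A_v\cap A_w$. Apply Lemma 1 to the first layers of $v$ and $w$, which we label 1 and 2. Let $\mathcal W$ consist of the disjoint pairs of variable sets of repetition-free derivations of $v$ and $w$. Then $U_0=\{z^1\in A_u^\circ\}$, and
$$U_i\subseteq M'_i:=\{z^1\in A_v,\ z^{2,i}\in A_w\}.$$
Conditioning on $z^1$ outside $[i]$ and applying Harris's inequality gives $\mu(M'_i)\le\Pr(A_u)$. Harris's inequality also gives $\Pr(A_u)\ge\Pr(A_v)\Pr(A_w)$. Hence
$$\nu_u\rightsquigarrow\nu_v\otimes\nu_w\rightsquigarrow\nu_v\otimes\mu\rightsquigarrow\mu\otimes\mu.$$
The first step uses the milestones $M'_i$. The second uses $\{z^1\in A_v\}\times M$ for $M\in\mathcal M_w$. The third uses the members of $\mathcal M_v$, with no condition on the layers of $w$.

At the output, we have $O(ms^2)$ efficiently testable milestones that $(1,0)$-drain $\{z^1\in\mathcal F\}$. Theorem 3 completes the proof. □

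## F Proof of Lemma 2

*Step 1: minimal infeasible systems have few cycles.* Consider a minimal infeasible system in which each inequality is attached to an edge or loop whose ends include its local variables. Let the resulting multigraph have $n'$ nodes, none isolated.

By Helly's theorem in $\mathbb R^{n'+k}$, it has at most $n'+k+1$ edges. Next, project the solution set of each component onto the global variables. These convex subsets of $\mathbb R^k$ have empty intersection, so Helly's theorem and minimality allow at most $k+1$ components. The cyclomatic number, which is edges minus nodes plus components, is therefore at most $2k+2$. In particular, there are at most $2k+2$ loops.

*Step 2: typical scenarios.* Call $x$ *typical* if any $R$ row-disjoint paths that it contains, possibly empty, have total cost at most $L+\theta$.

For $a\in\mathcal A$ and $0\le j\le m$, let $E_{a,j}$ be the union of the events $E(a,b)$ of cost at least $j$. These events are nested, so $\Pr(E_{a,j})\le2^{-j}$. In an atypical scenario, disjoint sets of rows certify events $E_{a^1,j_1},\dots,E_{a^R,j_R}$ with $\sum_lj_l>L+\theta-R$. By the BK inequality and a union bound, atypical scenarios have probability at most
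$$(N(m+1))^R\,2^{R-L-\theta}\le\eta\Pr(T).$$
From now on, fix a typical $x\in T$.

*Step 3: cutting a certificate into chains.* Take a minimal infeasible subsystem of $\xi_0$ and the inequalities imposed by $x$. By Farkas' lemma and minimality, its members can be scaled by positive numbers to sum to $(0,b)$ with $b<0$. It does not use both sides of a row. Otherwise we could cancel a common multiple of them without increasing $b$, because intervals are nonempty, and this would contradict minimality.

Let $\mathcal G$ be the graph of the rows used, without $\xi_0$. By Step 1, its cyclomatic number is at most $2k+2$. Every node of degree one is a variable of $\xi_0$. Mark the nodes of $\mathcal G$ that are variables of $\xi_0$ or have degree at least three. Also mark one node in each component still unmarked; such a component is a cycle. Cutting at the marked nodes divides $\mathcal G$ into paths, which we call *chains*.

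Suppose there are $c$ chains and $n_0$ marked nodes. The cyclomatic bound gives $c\le n_0+2k+2$. At most $2k+4$ marked nodes have degree below three, so $2c\ge3(n_0-2k-4)$. Hence $c\le12k+18$.

For positions $s<t$ on a chain, let $V_{st}$ be the region of the subpath between them. We claim that
$$v_s,\dots,v_t\in V_{st}.\tag{F.1}$$
Let $s\le l\le t$, and cut this chain at $s,l,t$. Its pieces and the other chains are at most $R$ paths, so their total cost is at most $L+\theta$. If we omit the cut at $l$, the total cost is at least $L$, by (3). Subtracting gives $\kappa(\xi_{sl})+\kappa(\xi_{lt})\le\kappa(\xi_{st})+\theta$, which proves (F.1).

*Step 4: cutting chains into clean paths.* Call positions $s<t<w$ on a chain a *return* if $v_w\in V_{st}$ and $\kappa(\xi_{tw})>\theta'$.

The subpath from $s$ to $r$ is clean if there is no return $(s,t,w)$ with $w\le r$. Indeed, given $s<t\le r$, let $S_t$ be the set of rows with both ends in $V_{st}$. Let $t'$ be the last position in $\{t,\dots,r\}$ whose node lies in $V_{st}$. By (F.1), $S_t$ contains the rows from $s$ to $t$. It contains no row of the subpath after $t'$. Finally, $\kappa(\xi_{tt'})\le\theta'$, because either $t'=t$ or $(s,t,t')$ is not a return.

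Scan each chain from $s=0$. If no return starts at $s$, output the rest of the chain. Otherwise, choose a return $(s,t,w)$ with $w$ least. Output the subpaths from $s$ to $w-1$ and from $w-1$ to $w$, and continue from $s=w$.

All paths output are clean, and their sums are infeasible together with $\xi_0$. If at most $2k+2$ returns are chosen, there are at most $12k+18+2(2k+2)\le R$ paths. Padding with empty paths then proves the lemma.

*Step 5: at most $2k+2$ returns are chosen.* Suppose instead that $J=2k+3$ returns $(s_j,t_j,w_j)$ are among those chosen. They occupy row-disjoint subpaths. Cut the chains at these $3J$ positions. This gives at most $12k+18+3J=R$ pieces, whose total cost is at most $L+\theta$.

Since $v_{w_j}\in V_{s_jt_j}$, we can replace $\xi_{s_jt_j}$ by the inequalities $\xi_j',\xi_j''$ of Definition 3 with $q=v_{w_j}$, scaled back. Their sum implies $\xi_{s_jt_j}$, so the system with $\xi_0$ stays infeasible. Its total cost, not counting $\xi_0$, is now at most $L+\theta+J(\theta+1)$.

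The only local variable in $\ell_j=\xi_j''+\xi_{t_jw_j}$ is $y_{v_{w_j}}$, so we may attach $\ell_j$ to a loop. Replace each such pair by its sum $\ell_j$. The total of all the inequalities is unchanged, so the system is still infeasible. By Step 1, a minimal infeasible subsystem omits some $\ell_j$.

It follows that the unmerged system remains infeasible without $\xi_j''$ and $\xi_{t_jw_j}$. By (3), what remains costs at least $L$. Therefore
$$\kappa(\xi_{t_jw_j})\le\theta+J(\theta+1)\le\theta',$$
which contradicts the definition of a return. □

## G Proof of Lemma 3

For each $x\in H_j$, fix a clean path in $x$ of cost at least $j$, with sets $S_1,\dots,S_r$. Put $S_0=\emptyset$, with $0'=0$, and $S_{r+1}=[m]$. For $0\le t\le r$, interpolate between $S_t$ and $S_{t+1}$ through the sets
$$S=(S_{t+1}\cap[i])\cup(S_t\setminus[i]),\qquad i=0,\dots,m.$$
This gives a sequence of at most $(m+1)^2$ sets from $\emptyset$ to $[m]$. They belong to a family of at most $(m+1)|\mathcal S|^2$ sets that does not depend on $x$.

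Each such $S$ contains the first $t$ rows of the path. It contains none after position $w$, where $w=\max\{t',(t+1)'\}$ for $t<r$, and $w=r$ for $t=r$. A side costs at most 1, so (2) gives $\kappa(\xi_{tw})\le\theta'+1$. Applying (2) again,
$$\kappa(\xi_{0t})+\kappa(\xi_{wr})\ge j-\theta'-1.\tag{G.1}$$

Draw $x'\sim\Theta$ independently. Let $z$ equal $x$ on $S$ and $x'$ elsewhere. Running the sequence of sets backwards gives a walk from $x$ to $x'$, to which we assign weight $\nu_j(x)\Theta(x')$. The terminal measure is at most $\Theta$, since $\nu_j$ has mass at most 1.

We bound the load using a complementary configuration, as in [10]. Let $\bar z$ equal $x'$ on $S$ and $x$ elsewhere. For fixed $S$, the map $(x,x')\mapsto(z,\bar z)$ is a bijection that preserves $\Theta\otimes\Theta$. Moreover, $z$ contains the subpath from $0$ to $t$, and $\bar z$ contains the subpath from $w$ to $r$.

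Round the costs of these two subpaths down, and cap them at $j$, to obtain $j_1$ and $j_2$. Then $z\in G_{j_1}$ and $\bar z\in G_{j_2}$, and (G.1) gives $j_1+j_2\ge j-\theta'-3$. So a fixed choice of step number, $S$, $j_1$ and $j_2$ contributes at most
$$\frac{2^j}{2N}\,\Theta|_{G_{j_1}}(z)\Pr(G_{j_2})\le2^{\theta'+3+j_1}\,\Theta|_{G_{j_1}}(z)\le16N\,2^{\theta'}\,\Theta(z\mid G_{j_1})$$
to the load at $z$. Summing over these choices proves the lemma. □

## H Proof of Proposition 2

We first show that
$$\mu(M_i)\le(N(m+1))^R\Pr(T).\tag{H.1}$$
Fix $a^1,\dots,a^R$, and condition on the values $\sigma$ of $z^1$ outside $[i]$. The scenarios $z^{l,i}$ are then independent, each with the product law $\Theta(\cdot\mid\sigma)$. Let
$$F_l(b)=\Pr(h_{a^l}(\mathbb X)\le b\mid\sigma),\qquad\rho_l=F_l\big(h_{a^l}(z^{l,i})\big).$$
If (4) is infeasible, Harris's inequality gives $\prod_l\rho_l\le\Pr(T\mid\sigma)$.

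Given $\sigma$, the $\rho_l$ are independent and satisfy $\Pr(\rho_l\le u\mid\sigma)\le u$. Also $\rho_l\ge2^{-m}$, because a nonempty increasing event contains the all-ones completion of $\sigma$. Hence $\mathbb E[1/\rho_l\mid\sigma]\le1+m\ln2\le m+1$. By Markov's inequality, (4) is infeasible with conditional probability at most $(m+1)^R\Pr(T\mid\sigma)$. Averaging over $\sigma$ and summing over $a^1,\dots,a^R$ gives (H.1).

Let $\mathcal W$ consist of the row sets of all $R$-tuples of row-disjoint clean paths whose sums are infeasible together with $\xi_0$. Define $U_i$ as in Lemma 1. Then $U_0\subseteq\{z^1\in T\}$ and $U_i\subseteq M_i$. By Lemma 2, the measure $\nu=2^L\mu|_{U_0}$ has mass at least $1-\eta$. By Lemma 1 and (H.1),
$$\nu\rightsquigarrow2^L\mu|_{U_m}\quad\text{with load}\quad(N(m+1))^R\sum_{i=0}^m\mu(\cdot\mid M_i).$$

For a tuple of paths as above, round the costs down and cap them at $\lambda$, to obtain $j_1,\dots,j_R$. By (3) and $\lambda\ge L-1$, we have $\sum_lj_l\ge L-R$. Hence
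$$2^L\mu|_{U_m}\le(4N)^R\sum_{0\le j_1,\dots,j_R\le\lambda}\nu_{j_1}\otimes\dots\otimes\nu_{j_R}.$$
The sum has at most $(m+1)^R$ terms. For each term, apply Lemma 3 to one layer after another.

Let $\Lambda_1=\sum_{j=0}^\lambda\Theta(\cdot\mid G_j)$. An idle layer carries at most some $\nu_j$ or $\Theta$, and both are at most $\Lambda_1$. So each term flows to at most $\mu$, with load $RC_0\Lambda_1^{\otimes R}$. Finally, $\Lambda_1^{\otimes R}$ is the sum of the measures $\mu(\cdot\mid G_{j_1}\times\dots\times G_{j_R})$. Concatenating the two stages proves the proposition. □

## I Proof of Corollary 1

We may assume the network is connected, by adding links of capacity zero.

*Case 1.* Compute a cellular embedding of genus $g'\le g$ [17], and orient any undirected links. Fix a solution $\varphi^0$ of the flow balance equations, ignoring capacities. If there is none, the probability is 1.

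By Euler's formula, the face boundaries span a subspace of codimension $2g'$ in the space of circulations. Complete them to a spanning set with $2g'$ fundamental cycles, whose signed incidence vectors are $\psi^1,\dots,\psi^{2g'}$. As in [1], the solutions of the balance equations are exactly
$$\varphi_e=\varphi_e^0+y_{\mathrm{left}(e)}-y_{\mathrm{right}(e)}+\sum_{j=1}^{2g'}\psi_e^j\,y'_j.$$
Link $e$ requires $\varphi_e\in[0,c_e]$ if it is directed, and $\varphi_e\in[-c_e,c_e]$ otherwise. This is one row per link. With the face variables local and the $y'_j$ global, (A1) and (A2)(b) hold, and Theorem 1 applies.

*Case 2.* Let $\varphi^1,\varphi^2$ be the signed flows to the two destinations. The constraint $|\varphi_e^1|+|\varphi_e^2|\le c_e$ is equivalent to the pair $|\varphi_e^1\pm\varphi_e^2|\le c_e$. In the unknowns $\varphi^1+\varphi^2$ and $\varphi^1-\varphi^2$, the problem separates into two single-commodity problems [19]. So $\mathcal F_{\rm NR}$ is a union of two events from Case 1, and the remark after Theorem 1 applies.

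*Case 3.* By the Okamura–Seymour theorem [18], traffic with all endpoints on one face can be routed if and only if every cut has capacity at least the traffic it separates. Every cut is a disjoint union of cuts with two connected sides, and each pair that it separates is separated by one of them. So it suffices to consider cuts with two connected sides.

Order the endpoints cyclically around the face. By planarity, such a cut separates a cyclic interval $J$ of endpoints from the others. Let $\mathcal F_J$ be the event that the maximum flow from $J$ to the other endpoints is less than the total traffic between the two sets. Then $\mathcal F_{\rm NR}=\bigcup_J\mathcal F_J$, a union of quadratically many events.

A source joined to $J$ and a sink joined to the other endpoints, by links of unlimited capacity, can be drawn inside the face. So each $\mathcal F_J$ falls under Case 1, and the remark after Theorem 1 applies again. □
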